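\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ATL}{\mathrm{ATL}}
\newcommand{\ATLA}{\mathrm{ATL}_\sqsubseteq}
\newcommand{\AEXP}{\mathrm{AEXP(poly)}}
\newcommand{\sem}[1]{\|#1\|}
\newcommand{\atlD}[1]{\langle\!\langle#1\rangle\!\rangle}
\newcommand{\atlB}[1]{[\![#1]\!]}
\newcommand{\until}[2]{({#1}\mathsf{U}{#2})}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\asplit}[2]{\langle{#1}\sqsubseteq{#2}\rangle}
\newcommand{\bsplit}[2]{[{#1}\sqsubseteq{#2}]}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\nil}{\mathsf{nil}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
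\newtheorem{definition}[theorem]{Definition}

\title{Model-checking Nested Refinement of Strategic Ability in $\ATL$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guelev extended Alternating-time Temporal Logic ($\ATL$) by an operator $\asplit{i}{\Gamma}$ which splits agent $i$ into sub-agents $\Gamma$. He proved model-checking decidable for flat formulas, where the operator is nested only in uninterrupted chains. We prove decidability for arbitrary nesting, provided that every refinement of a sub-agent has the polarity of the refinement which introduced that sub-agent. On explicitly given finite models this problem is $\AEXP$-complete, and its flat case is $\Theta^p_3$-complete. The proviso cannot be dropped: model-checking is undecidable for one fixed formula with two refinement operators.
\end{abstract}

\section*{Introduction}

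The logic $\ATLA$ of Guelev \cite{Gue14} extends $\ATL$ \cite{AHK02} by quantification over the ways to organize an agent as a team. The formula $\asplit{i}{\Gamma}\varphi$ states that $\varphi$ holds under some mechanism by which new agents $\Gamma$ jointly select the actions of $i$. The dual $\bsplit{i}{\Gamma}\varphi$ states that $\varphi$ holds under all such mechanisms. Nesting these operators lets one organization respond to another, and lets roles be divided again as the system evolves. For example,
\[
\begin{array}{l}
\bsplit{\mathit{bank}}{\mathit{teller},\mathit{manager}}\,
\asplit{\mathit{firm}}{\mathit{clerk},\mathit{officer}}\\[1mm]
\qquad\atlD{\emptyset}\Box\bigl(\mathit{leave}\Rightarrow
\asplit{\mathit{officer}}{d_1,d_2}
(\atlD{d_1,d_2}\Diamond\mathit{paid}\wedge\neg\atlD{d_1,\mathit{teller}}\Diamond\mathit{loss})\bigr)
\end{array}
\]
says that, however the bank is organized, the firm can create an office which can be shared between two deputies whenever its holder is on leave. Together the deputies can effect a payment, but the first one cannot enforce a loss by colluding with the teller.

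The main theorem of \cite{Gue14} is the decidability of model-checking for \emph{flat} formulas. These are the formulas whose refinement subformulas are, up to double negations, of the shape
\begin{equation}\label{flat}
\asplit{i_1}{\Gamma_1}\ldots\asplit{i_m}{\Gamma_m}\varphi,\qquad\varphi\mbox{ refinement-free}.
\end{equation}
Flatness excludes both the alternation and the temporal nesting in our example. We know of no later extension of this theorem.

We call a formula \emph{coherent} if every operator which refines a \emph{sub-agent} has the same polarity as the operator which introduced that sub-agent. Refinements of the original agents are unrestricted, and so are the Boolean and temporal connectives between refinements. Flat formulas are coherent. So are the formulas whose refinement operators all have the same polarity, the formulas which refine only original agents, and the example above. Our results are about explicitly given finite models:
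\begin{itemize}
\item Model-checking coherent formulas is decidable and $\AEXP$-complete (Theorem~\ref{main}). For flat formulas it is $\Theta^p_3$-complete (Theorem~\ref{flatthm}).
\item Model-checking full $\ATLA$ is undecidable, already for a fixed formula $\asplit{i}{j,k}\bsplit{j}{l,r}\varphi$ with a refinement-free $\varphi$ (Theorem~\ref{undec}).
\item Coherence is the exact boundary for prefixes. Let $Q$ be a sequence of refinement operators, each introducing at least two sub-agents. Model-checking the formulas $Q\varphi$ with refinement-free $\varphi$ is decidable iff $Q$ is coherent (Corollary~\ref{dich}).
\end{itemize}

The difficulty is that a refinement operator ranges over infinitely many mechanisms. An $\ATL$ formula sees only the effectivity function of a mechanism, which is a finite object. A nested refinement operator sees more, because it acts on the action sets of the sub-agents. We show that every effectivity function has a finite mechanism which can be refined, up to any given depth, in all the ways that the effectivity function permits. Such mechanisms are best for the side which also chooses the later refinements, and coherence ensures that it is the same side.

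\paragraph{Structure of the paper}
Section~\ref{prelim} recalls $\ATLA$. Section~\ref{eff} reduces the semantics of coherent formulas to effectivity functions. Section~\ref{mc} derives the algorithms and the matching lower bounds, and Section~\ref{beyond} proves undecidability. Related work and open questions come last.

\section{Preliminaries}\label{prelim}

Given sets $B_k$ indexed by agents and a coalition $D$, we write $B_D$ for $\prod_{k\in D}B_k$. A subscript $D$ on a vector indicates its domain, or restriction to that domain. A dot joins vectors with disjoint domains.

\begin{definition}[models and their refinements \cite{Gue14}]
A \emph{concurrent game model} (CGM) for a finite set of agents $\Sigma$ is a tuple $M=\langle W,\langle\Act_i:i\in\Sigma\rangle,o,V\rangle$ with non-empty sets of states and actions, a transition function $o:W\times\Act_\Sigma\to W$ and a valuation $V\subseteq W\times AP$. Let $j\in\Sigma$ and let $\Gamma$ be a finite non-empty set of new agents. A \emph{$(j,\Gamma)$-refinement} of $M$ is given by arbitrary sets $\Act_k$, $k\in\Gamma$, and a surjection $h:\Act_\Gamma\to\Act_j$. It is the CGM for $(\Sigma\setminus\{j\})\cup\Gamma$ with the transition function $o'(w,a)=o(w,a_{\Sigma\setminus\{j\}}\cdot h(a_\Gamma))$ and the remaining components as in $M$.
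\end{definition}

\begin{definition}[$\ATLA$ \cite{Gue14}]
Formulas are given by
\[
\varphi,\psi::=\bot\mid p\mid(\varphi\Rightarrow\psi)\mid\atlD{D}\circ\varphi\mid\atlD{D}\until\varphi\psi\mid\atlB{D}\until\varphi\psi\mid\asplit{j}{\Gamma}\varphi .
\]
The $\ATL$ connectives have their usual meaning, and $M,w\models\asplit{j}{\Gamma}\varphi$ iff $M',w\models\varphi$ for some $(j,\Gamma)$-refinement $M'$ of $M$. In the scope of the operator, $\Gamma$ replaces $j$ among the agents which may be mentioned. We write $\bsplit{j}{\Gamma}$ for $\neg\asplit{j}{\Gamma}\neg$.
\end{definition}

Let $\sem{\varphi}_M=\{w:M,w\models\varphi\}$ and $\pre_M(D,Y)=\{w:\exists a_D\forall b_{\Sigma\setminus D}\ o(w,a\cdot b)\in Y\}$. We use the standard fixpoint description of the temporal connectives \cite{AHK02}:
\begin{equation}\label{fix}
\begin{aligned}
\sem{\atlD{D}\circ\varphi}&=\pre(D,\sem\varphi),\\
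\sem{\atlD{D}\until\varphi\psi}&=\mu Y.\ \sem\psi\cup(\sem\varphi\cap\pre(D,Y)),\\
\sem{\atlB{D}\until\varphi\psi}&=\mu Y.\ \sem\psi\cup(\sem\varphi\setminus\pre(D,W\setminus Y)).
\end{aligned}
\end{equation}
For finite $W$, the usual attractor proof of (\ref{fix}) works with action sets of any size.

An instance of model-checking consists of a finite $M$ with $o$ given as a table, a state, and a formula with its abbreviations expanded. The agents of $M$ are called \emph{primary}, and those introduced by the formula are called \emph{sub-agents}. We rename sub-agents so that no name is introduced twice. At each occurrence of a subformula, the available agents are partitioned into the sets $N_i$ of current descendants of the primary agents $i$. Until $i$ is refined, $N_i=\{i\}$.

The class $\AEXP$ consists of the problems decidable by alternating machines in time $2^{n^{O(1)}}$ with $n^{O(1)}$ alternations. It is contained in EXPSPACE. The class $\Theta^p_3$ consists of the problems decidable in polynomial time with $O(\log n)$ queries to a $\Sigma^p_2$ oracle or, equivalently, with polynomially many non-adaptive queries \cite{Wag90}.

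\section{Refining Effectivity Functions: Coherent $\ATLA$}\label{eff}

\begin{definition}[coherent formulas]
An occurrence of a subformula, and of its main operator, is \emph{positive} if it lies within an even number of left-hand sides of $\Rightarrow$, and \emph{negative} otherwise. A formula is \emph{coherent} if, whenever an occurrence of $\asplit{j}{\Delta}$ is in the scope of an occurrence of $\asplit{i}{\Gamma}$ with $j\in\Gamma$, the two occurrences have the same polarity.
\end{definition}

Fix a finite set $\mathcal N$ of names which contains all the agents and sub-agents of the instance under consideration. Below, $N$ is a non-empty subset of $\mathcal N$ and $A$ is a finite non-empty set. As in \cite{Gue14}, we view the descendants of $i$ as playing a game whose set of outcomes $A$ is $\Act_i$.

\begin{definition}[forms and effectivity functions]
A \emph{form} $G$ for $N$ over $A$ consists of non-empty sets $B^G_k$, $k\in N$, and a map $g_G:B^G_N\to2^A\setminus\{\emptyset\}$ which has every singleton among its values. It is \emph{finite} if all $B^G_k$ are finite. It is \emph{deterministic} if all its values are singletons; we then treat $g_G$ as a surjection onto $A$. For $b\in B^G_D$ put
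\[
\out_G(b)=\bigcup_{c\in B^G_{N\setminus D}}g_G(b\cdot c),\qquad
E_G(D)=\{X\subseteq A:\out_G(b)\subseteq X\mbox{ for some }b\in B^G_D\}.
\]
An \emph{effectivity function} for $N$ over $A$ is a map $E:2^N\to2^{2^A}$ such that
\begin{itemize}
\item each $E(D)$ is closed under supersets, contains $A$ and does not contain $\emptyset$;
\item if $D\cap D'=\emptyset$, $X\in E(D)$ and $X'\in E(D')$, then $X\cap X'\in E(D\cup D')$ (\emph{superadditivity});
\item $E(N)=2^A\setminus\{\emptyset\}$.
\end{itemize}
\end{definition}

Every $E_G$ is an effectivity function. The axioms imply that $E$ is monotone in the coalition. They also give $E(\emptyset)=\{A\}$, as a member of $E(\emptyset)$ must meet every singleton. In particular, a one-agent set $N$ has just one effectivity function over $A$.

\begin{definition}[refinements and extensions]
A \emph{splitting} of $N$ is a pair $(j,\Gamma)$ with $j\in N$ and $\emptyset\ne\Gamma\subseteq\mathcal N\setminus N$. For $D\subseteq N$, let $D^*$ be $(D\setminus\{j\})\cup\Gamma$ if $j\in D$, and $D$ otherwise. A form $G'$ for $N^*$ is a \emph{$(j,\Gamma)$-refinement} of $G$ via a surjection $h:B^{G'}_\Gamma\to B^G_j$ if $B^{G'}_k=B^G_k$ for $k\in N\setminus\{j\}$ and $g_{G'}(b)=g_G(b_{N\setminus\{j\}}\cdot h(b_\Gamma))$. An effectivity function $E'$ for $N^*$ is a \emph{$(j,\Gamma)$-extension} of $E$ if $E'(D^*)=E(D)$ for all $D\subseteq N$.
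\end{definition}

Refinements of deterministic forms are deterministic. If $G'$ refines $G$, then $E_{G'}$ extends $E_G$, because $h$ is onto. We need forms for which every extension arises in this way.

\begin{definition}[rich forms]
Every finite form is \emph{$0$-rich}. A finite form $G$ is \emph{$(d+1)$-rich} if, for every splitting $(j,\Gamma)$ and every $(j,\Gamma)$-extension $E'$ of $E_G$, it has a $d$-rich $(j,\Gamma)$-refinement $G'$ with $E_{G'}=E'$.
\end{definition}

By induction on $d$, every $(d+1)$-rich form is $d$-rich.

\paragraph{Constructing rich forms}
We start with a multi-valued version of the representation of effectivity functions by games \cite{MP82,Pau02}.

\begin{lemma}\label{rep}
Every effectivity function $E$ equals $E_G$ for some finite form $G$.
\end{lemma}
\begin{proof}
The actions of $k$ are the pairs $(D,X)$ with $k\in D$ and $X\in E(D)$. Call a pair $(D,X)$ occurring in $b$ \emph{unanimous} if all members of $D$ play it. Let $g_G(b)$ be the intersection of the sets $X$ of the unanimous pairs, or $A$ if there are none. Distinct unanimous pairs have disjoint coalitions, so $g_G(b)\ne\emptyset$. If everybody plays $(N,\{a\})$, the value is $\{a\}$. A non-empty $D$ enforces $X\in E(D)$ by playing $(D,X)$, whence $E(D)\subseteq E_G(D)$ for all $D$. Conversely, complete any $b_D$ by letting each $k\notin D$ play $(\{k\},A)$. The resulting value is in $E(D)$ by superadditivity, so $\out_G(b_D)\in E(D)$.
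\end{proof}

For forms $H$ and $G$ with the same $N$ and $A$, write $H\unlhd G$ if $B^H_k\subseteq B^G_k$ for all $k$ and the following hold for every $D\subseteq N$:
\begin{itemize}
\item[(a)] $\out_G(a)\subseteq\out_H(a)$ for all $a\in B^H_D$;
\item[(b)] for every $b\in B^G_D$ there is a $c\in B^H_D$ such that $g_H(c\cdot a)\subseteq g_G(b\cdot a)$ for all $a\in B^H_{N\setminus D}$.
\end{itemize}
Informally, old actions keep their guarantees in $G$, and new actions can be matched by old ones. Condition (b) gives $\out_H(c)\subseteq\out_G(b)$. Together with (a), this shows that $H\unlhd G$ implies $E_H=E_G$.

\begin{lemma}[amalgamation]\label{amalg}
Let $H_1,\ldots,H_n$, $n\ge1$, be finite forms with the same effectivity function $E$, no two of which share an action. There is a finite form $G$ with $H_t\unlhd G$ for all $t$.
\end{lemma}
\begin{proof}
Let $B^G_k=\bigcup_tB^{H_t}_k$. For a vector $b$ of such actions, let $b^t$ be its subvector of actions from $H_t$. Put
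\[
g_G(b)=\bigcap_{t=1}^n\out_{H_t}(b^t).
\]
The domains of the $b^t$ are disjoint, so $g_G(b)\ne\emptyset$ by the superadditivity of $E$. The outcome set of the empty vector is $A$. Hence $g_G$ extends each $g_{H_t}$, and $G$ is a form.

Fix $t$. If $b\in B^G_N$ extends $a\in B^{H_t}_D$, then so does $b^t$, and $g_G(b)\subseteq\out_{H_t}(b^t)\subseteq\out_{H_t}(a)$. This proves (a). For (b), take $b\in B^G_D$, and let $C$ consist of the members of $D$ whose actions are not from $H_t$. By superadditivity, $Z=\bigcap_{s\ne t}\out_{H_s}(b^s)$ belongs to $E(C)$. So there is a $c'\in B^{H_t}_C$ with $\out_{H_t}(c')\subseteq Z$. Let $c=b^t\cdot c'$. For all $a\in B^{H_t}_{N\setminus D}$ we have
\[
g_{H_t}(c\cdot a)\subseteq Z\cap\out_{H_t}(b^t\cdot a)=g_G(b\cdot a).\qedhere
\]
\end{proof}

\begin{lemma}[lifting]\label{lift}
Let $H\unlhd G$ be finite forms and let $H'$ be a finite $(j,\Gamma)$-refinement of $H$. Then $G$ has a finite $(j,\Gamma)$-refinement $G'$ with $H'\unlhd G'$. Consequently, if $H$ is $d$-rich, then so is $G$.
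\end{lemma}
\begin{proof}
Let $H'$ refine $H$ via $h$. For $k\in\Gamma$ put $B^{G'}_k=B^{H'}_k\times(B^G_j\cup\{*\})$, where $*$ is a new symbol, and identify $a\in B^{H'}_k$ with $(a,*)$. Let $\pi$ take first components. Define $\hat h(b_\Gamma)=x$ if all the second components of $b_\Gamma$ equal the same $x\in B^G_j$, and $\hat h(b_\Gamma)=h(\pi b_\Gamma)$ otherwise. This is a surjection onto $B^G_j$. Let $G'$ refine $G$ via $\hat h$. Note that $\hat h(b_\Gamma)=h(\pi b_\Gamma)\in B^H_j$ as soon as one member of $\Gamma$ plays an action of $H'$.

To check (a), let $a\in B^{H'}_D$. If $D\cap\Gamma=\emptyset$, then $\out_{G'}(a)=\out_G(a)\subseteq\out_H(a)=\out_{H'}(a)$. Otherwise, let $b\in B^{G'}_{N^*}$ extend $a$. Then $x=\hat h(b_\Gamma)$ equals $h(\pi b_\Gamma)$, and
\[
g_{G'}(b)\subseteq\out_G(a_{D\setminus\Gamma}\cdot x)\subseteq\out_H(a_{D\setminus\Gamma}\cdot x)=\out_{H'}(a_{D\setminus\Gamma}\cdot\pi b_\Gamma)\subseteq\out_{H'}(a).
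\]

To check (b), let $b\in B^{G'}_D$. If $\Gamma\subseteq D$, apply (b) for $H\unlhd G$ to $b_{D\setminus\Gamma}\cdot\hat h(b_\Gamma)$. Replacing the action of $j$ in the resulting vector by an $h$-preimage gives the required $c$. If $\Gamma\not\subseteq D$, apply (b) for $H\unlhd G$ to $b_{D\setminus\Gamma}$ to obtain $c'$, and put $c=c'\cdot\pi b_{D\cap\Gamma}$. Let $a\in B^{H'}_{N^*\setminus D}$, and let $a'$ be its part outside $\Gamma$. As $\Gamma\setminus D\neq\emptyset$, the action $x=\hat h(b_{D\cap\Gamma}\cdot a_{\Gamma\setminus D})$ equals $h(\pi b_{D\cap\Gamma}\cdot a_{\Gamma\setminus D})$. Therefore
\[
g_{H'}(c\cdot a)=g_H(c'\cdot x\cdot a')\subseteq g_G(b_{D\setminus\Gamma}\cdot x\cdot a')=g_{G'}(b\cdot a).
\]

The last claim follows by induction on $d$. If $H$ is $(d+1)$-rich, any extension of $E_G=E_H$ is realized by a $d$-rich refinement $H'$ of $H$. The corresponding $G'$ realizes it too, and is $d$-rich by the induction hypothesis.
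\end{proof}

\begin{proposition}\label{rich}
For every $d$ and every effectivity function $E$ there is a deterministic $d$-rich form $G$ with $E_G=E$.
\end{proposition}
\begin{proof}
We first ignore determinism and argue by induction on $d$, for all $N$ at once. Lemma~\ref{rep} is the case $d=0$. For the step, list the finitely many triples $(j_t,\Gamma_t,E_t)$ in which $E_t$ is a $(j_t,\Gamma_t)$-extension of $E$. Take $d$-rich forms $H'_t$ with the effectivity functions $E_t$. Obtain $H_t$ from $H_t'$ by merging $\Gamma_t$ into the single agent $j_t$, whose actions are the vectors in $B^{H'_t}_{\Gamma_t}$. Then $H'_t$ refines $H_t$, and $E_{H_t}=E$. Rename actions apart and amalgamate the $H_t$ by Lemma~\ref{amalg} into a form $G$. (If the list is empty, take $G$ from Lemma~\ref{rep}.) By Lemma~\ref{lift}, $G$ has finite $(j_t,\Gamma_t)$-refinements $G'_t$ with $H'_t\unlhd G'_t$. These have the effectivity functions $E_t$ and, by the same lemma, are $d$-rich. So $G$ is $(d+1)$-rich.

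Determinism is obtained by the customary modulo game. Let $n=|A|$, and fix a surjection $f_X:\mathbb Z_n\to X$ for each non-empty $X\subseteq A$. Define a deterministic form $G^\bullet$ with the action sets $B^G_k\times\mathbb Z_n$ and the outcome $f_{g_G(b)}(\sum_kz_k)$ at $(b,z)$. For $D\ne N$, an agent outside $D$ can produce any sum, so $\out_{G^\bullet}(b_D,z_D)=\out_G(b_D)$. All effectivity functions agree at $N$, and thus $E_{G^\bullet}=E_G$. If $G'$ refines $G$ via $h$, then $(G')^\bullet$ refines $G^\bullet$ via $(b_\Gamma,z_\Gamma)\mapsto(h(b_\Gamma),\sum_{k\in\Gamma}z_k)$. By induction on $d$, $G^\bullet$ is $d$-rich whenever $G$ is.
\end{proof}

\paragraph{A finite semantics}
Fix a finite CGM $M$. Let $\bE=\langle E_i:i\in\Sigma\rangle$ consist of effectivity functions over $\Act_i$ for pairwise disjoint sets $N_i$. Put
\[
\pre_\bE(D,Y)=\Bigl\{w:\mbox{there are }X_i\in E_i(D\cap N_i),\ i\in\Sigma,\mbox{ with }o\Bigl(w,\prod_iX_i\Bigr)\subseteq Y\Bigr\}.
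\]
Define $\sem\varphi_\bE$ by the usual clauses for atoms and Boolean connectives, by (\ref{fix}) with $\pre_\bE$, and, for $j\in N_i$, by
\[
\sem{\asplit{j}{\Gamma}\chi}_\bE=\bigcup\bigl\{\sem\chi_{\bE[i:=E']}:E'\mbox{ is a $(j,\Gamma)$-extension of }E_i\bigr\}.
\]
Let $\bE^0$ be the unique tuple with $N_i=\{i\}$ for all $i$.

\begin{theorem}\label{transfer}
If $M$ is finite and $\varphi$ is coherent, then $\sem\varphi_M=\sem\varphi_{\bE^0}$.
\end{theorem}
\begin{proof}
Let $\bG=\langle G_i:i\in\Sigma\rangle$ consist of deterministic, possibly infinite, forms for disjoint sets $N_i$ over $\Act_i$. Let $M[\bG]$ be the CGM for $\bigcup_iN_i$ with the states and valuation of $M$, the actions of the $G_i$, and the transitions $(w,b)\mapsto o(w,\langle g_{G_i}(b_{N_i}):i\in\Sigma\rangle)$. For $j\in N_i$, the $(j,\Gamma)$-refinements of $M[\bG]$ are exactly the models $M[\bG[i:=G']]$ where $G'$ is a $(j,\Gamma)$-refinement of $G_i$. Write $\bE(\bG)$ for $\langle E_{G_i}:i\in\Sigma\rangle$. The completions of a vector $b_D$ yield exactly the primary action vectors in $\prod_i\out_{G_i}(b_{D\cap N_i})$. Hence
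\begin{equation}\label{pre}
\pre_{M[\bG]}=\pre_{\bE(\bG)}.
\end{equation}

Call a primary agent $i$ \emph{hostile} at an occurrence $\psi$ in $\varphi$ if $\psi$ is in the scope of a negative operator which refines $i$. Let $d(\psi)$ be the nesting depth of refinement operators in $\psi$. Call $\bG$ \emph{adequate} for $\psi$ if its sets $N_i$ are those of the occurrence $\psi$, and $G_i$ is $d(\psi)$-rich for every $i$ that is not hostile at $\psi$. We prove by induction on $\psi$ that, for adequate $\bG$,
\begin{equation}\label{claim}
\sem\psi_{\bE(\bG)}\subseteq\sem\psi_{M[\bG]}\ \mbox{ if $\psi$ is positive},\qquad
\sem\psi_{M[\bG]}\subseteq\sem\psi_{\bE(\bG)}\ \mbox{ if $\psi$ is negative}.
\end{equation}
Atoms and $\bot$ are immediate. If the main connective of $\psi$ is $\Rightarrow$ or temporal, then $\bG$ is adequate for its arguments. The step then follows from the definition of polarity, from (\ref{pre}), and from the monotonicity of (\ref{fix}) in the arguments. It remains to consider $\psi=\asplit{j}{\Gamma}\chi$ with $j\in N_i$.

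Let $\psi$ be positive and $w\in\sem\chi_{\bE(\bG)[i:=E']}$ for an extension $E'$ of $E_{G_i}$. By coherence, all the operators leading from $i$ to $j$ are positive. So $i$ is not hostile at $\psi$, and $G_i$ is $(d(\chi)+1)$-rich. Take a $d(\chi)$-rich refinement $G'$ of $G_i$ with $E_{G'}=E'$. Then $\bG'=\bG[i:=G']$ is adequate for $\chi$. By the induction hypothesis $M[\bG'],w\models\chi$, and so $M[\bG],w\models\psi$.

Let $\psi$ be negative and $M[\bG'],w\models\chi$, where $\bG'=\bG[i:=G']$ for a refinement $G'$ of $G_i$. Either $j=i$ or, by coherence, the operator which refined $i$ is negative. In both cases $i$ is hostile at $\chi$, so $\bG'$ is adequate for $\chi$. By the induction hypothesis $w\in\sem\chi_{\bE(\bG')}$. Since $E_{G'}$ extends $E_{G_i}$, we get $w\in\sem\psi_{\bE(\bG)}$. This proves (\ref{claim}).

Now let $G_i$ be the identity map on $\Act_i$, viewed as a form for $\{i\}$. Then $M[\bG]=M$ and $\bE(\bG)=\bE^0$. Every deterministic form for $\Gamma$ over $\Act_i$ is an $(i,\Gamma)$-refinement of $G_i$. By Proposition~\ref{rich}, $G_i$ is therefore $d$-rich for all $d$, and (\ref{claim}) gives $\sem\varphi_{\bE^0}\subseteq\sem\varphi_M$. The same inclusion for the coherent formula $\neg\varphi$ gives the converse.
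\end{proof}

Rich forms are finite, so the proof also works if refinements are required to have finite action sets. On finite models, that requirement therefore does not change the meaning of coherent formulas.

\section{Model-checking Coherent $\ATLA$}\label{mc}

\begin{theorem}\label{main}
Model-checking coherent $\ATLA$ on finite CGMs is decidable and $\AEXP$-complete. Hardness holds with three primary agents.
\end{theorem}

By Theorem~\ref{transfer}, both bounds can be proved for the finite semantics.

\paragraph{The upper bound}
Each $E_i$ is a table of $2^{|N_i|+|\Act_i|}$ bits. Checking the axioms, checking that one function extends another, and computing $\pre_\bE$ all take exponential time. The following alternating procedure $\mathrm{Check}(\psi,\bE,Y)$ accepts iff $\sem\psi_\bE=Y$.

If $\psi$ does not start with a refinement operator, guess the values of its immediate subformulas and verify that they yield $Y$. Then branch universally to check each guess recursively. If $\psi$ is $\asplit{j}{\Gamma}\chi$ with $j\in N_i$, choose $w\in W$ universally. Choose a $(j,\Gamma)$-extension $E'$ of $E_i$, existentially if $w\in Y$ and universally if $w\notin Y$. Guess a set $Y'$ which agrees with $Y$ at $w$, and run $\mathrm{Check}(\chi,\bE[i:=E'],Y')$.

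Correctness follows by induction on $\psi$. The recursion has linear depth, and each level takes exponential time and a constant number of alternations. To decide $M,w\models\varphi$, guess $Y\ni w$ and run $\mathrm{Check}(\varphi,\bE^0,Y)$.

\paragraph{The lower bound}
Truth of prenex sentences of second-order propositional logic is $\AEXP$-complete \cite[Proposition 2.3]{HKLV16}. These sentences quantify over Boolean functions of any arity, including $0$. Their matrix is built from Boolean connectives and function applications. We may assume the shape
\begin{equation}\label{so}
\exists f_1\forall f_2\exists f_3\ldots\forall f_m\ \exists u^1\ldots\exists u^q\ \theta ,
\end{equation}
where all $f_t$ have the same arity $n\geq1$, each $u^s$ is a block of bits $u_{s,1},\ldots,u_{s,n}$, and $\theta$ is a Boolean combination of bits and atoms $f_t(u^s)$. Indeed, we can pad the argument lists by zeros and give each occurrence of an application its own block, with conjuncts which equate the bits of the block to the arguments they replace. Dummy quantifiers make the prefix alternate.

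By the \emph{free model} on given action sets we mean the CGM whose states are the action vectors, with $o(w,a)=a$ and one atomic proposition naming each state. In this model we use conditions on the action vector $a$ as formulas.

Let $I=\{1,\ldots,q\}\times\{1,\ldots,n\}$ and $A=(\{1,\ldots,n\}\times\{0,1\})\cup\{*\}$. Take the free model for the agents $y_1,y_2,z$ with $\Act_{y_1}=\Act_{y_2}=A$ and $\Act_z=I\times\{0,1\}$. With $Z=\{z_v:v\in I\}$, let $\Phi$ be
\[
\begin{array}{l}
\asplit{y_1}{x_1,y_3}\bsplit{y_2}{x_2,y_4}\asplit{y_3}{x_3,y_5}\ldots\bsplit{y_m}{x_m,y_{m+2}}\\[1mm]
\qquad\asplit{z}{Z\cup\{z_0\}}\Bigl(\theta'\wedge\bigwedge_{v\in I}(\beta_{v,0}\vee\beta_{v,1})\Bigr),
\end{array}
\]
where
\[
\beta_{v,b}\ =\ \atlD{z_v}\circ(a_z\ne(v,1-b))\ \wedge\ \neg\atlD{Z}\circ(a_z\ne(v,b)).
\]
The formula $\theta'$ results from $\theta$ by replacing $u_v$ by $\beta_{v,1}$ and $f_t(u^s)$ by $\atlD{Z\cup\{x_t\}}\circ R_{t,s}$. Here $R_{t,s}$ says that there are no $r,b$ with $a_z=((s,r),b)$ and $a_y=(r,1-b)$, where $y$ is the primary ancestor of $x_t$. The model and $\Phi$ have polynomial size. The descendants of $y_1$ are refined only positively and those of $y_2$ only negatively, so $\Phi$ is coherent. We show that $\Phi$ holds, at any state, iff (\ref{so}) is true.

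For $c\in\{0,1\}^n$ let $X_c=\{*\}\cup\{(r,c_r):1\le r\le n\}$. An effectivity function $E$ chosen at the $t$-th operator \emph{encodes} the function $f_t$ with $f_t(c)=1$ iff $X_c\in E(\{x_t\})$. Later extensions preserve $E(\{x_t\})$.

Consider the function $E_z$ chosen at the last operator. By monotonicity, $\beta_{v,0}$ and $\beta_{v,1}$ exclude each other. Suppose that $\beta_{v,u_v}$ holds for each $v$. Then $E_z(Z)$ consists of the supersets of $\{(v,u_v):v\in I\}$. This set belongs to $E_z(Z)$ by superadditivity and the first conjuncts of the $\beta_{v,u_v}$, and every member contains it by the second conjuncts. It follows that $\atlD{Z\cup\{x_t\}}\circ R_{t,s}$ holds iff some member of $E(\{x_t\})$ is contained in $X_{u^s}$, that is, iff $f_t(u^s)=1$. So $\theta'$ has the value of $\theta$. Moreover, every assignment $u$ can occur. For $D\ne Z\cup\{z_0\}$, let $E_z(D)$ consist of the supersets of $\Act_z\setminus\{(v,1-u_v):z_v\in D\}$. This defines an effectivity function which satisfies all $\beta_{v,u_v}$. Thus the second line of $\Phi$ expresses $\exists u^1\ldots\exists u^q\,\theta$ for the encoded functions.

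View the first $m$ operators as a game in which one side extends the effectivity function of $y_1$ and the other that of $y_2$. Every move encodes some Boolean function. Conversely, each side can encode any functions it likes, one at a time, as follows. After its move $t$, its set of agents is $N=\{x_{t'}:t'\le t,\ t'\equiv t\bmod 2\}\cup\{y_{t+2}\}$. Let $E(\{x_{t'}\})$ consist of $A$ and the supersets of the $X_c$ with $f_{t'}(c)=1$. Let $E(\emptyset)$ and $E(N)$ have their prescribed values, and let every other $E(D)$ consist of all the sets containing $*$. This $E$ is superadditive, since all the sets available to proper coalitions contain $*$ and a union of two disjoint non-empty coalitions is not a singleton. It extends the function obtained in the same way at move $t-2$, or the initial function if $t\le2$. It encodes $f_t$ because the $X_c$ are pairwise incomparable proper subsets of $A$.

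Hence the side which wins the evaluation game of (\ref{so}) can copy its strategy to the game of $\Phi$. This completes the proof of Theorem~\ref{main}.\qed

\paragraph{The flat case}
For flat formulas the effectivity functions can be given by short lists of generators.

\begin{theorem}\label{flatthm}
On finite CGMs, model-checking is $\Sigma^p_2$-complete for formulas (\ref{flat}) and $\Theta^p_3$-complete for flat formulas.
\end{theorem}
\begin{proof}
Let $L$ be a list of pairs $(D,X)$ with $\emptyset\ne D\subseteq N$ and $X\subseteq A$. A \emph{$D$-meet} of $L$ is the intersection of the sets $X$ of some pairs from $L$ whose coalitions are pairwise disjoint subsets of $D$; the empty intersection is $A$. Call $L$ \emph{consistent} if all its $N$-meets are non-empty. A consistent $L$ generates an effectivity function $E_L$, in which $E_L(D)$, for $D\ne N$, consists of the supersets of $D$-meets. It satisfies $X\in E_L(D)$ for all $(D,X)\in L$. Conversely, if an effectivity function $E$ satisfies $X\in E(D)$ for all $(D,X)\in L$, then $L$ is consistent and $E_L(D)\subseteq E(D)$ for all $D$.

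By Theorem~\ref{transfer}, (\ref{flat}) holds at $w$ iff $w\in\sem\varphi_\bE$ for some $\bE$ on the final sets $N_i$. The intermediate functions need not be specified, since any $E'$ extends the effectivity function $D\mapsto E'(D^*)$. Evaluating $\varphi$ by (\ref{fix}) takes polynomial time with queries ``$w'\in\pre_\bE(D,Y)$?''. Guess the answers along an accepting evaluation. For each positive answer, also guess sets $X_i$ with $o(w',\prod_iX_i)\subseteq Y$, where $X_i=\Act_i$ if $D\cap N_i=\emptyset$. Let $L_i$ list the resulting pairs $(D\cap N_i,X_i)$ with $D\cap N_i\neq\emptyset$. Verify that all $L_i$ are consistent and that the negative answers are correct for $\langle E_{L_i}:i\in\Sigma\rangle$. This is a coNP test, since a counterexample is given by meets and, for the coalitions $N_i$, by non-empty sets. If the test succeeds, the generated tuple is a witness. If some $\bE$ is a witness, the guesses taken from it pass the test, because $E_{L_i}(D)\subseteq E_i(D)$. So the problem is in $\Sigma^p_2$. A flat formula is evaluated by one round of such queries, for all states and all maximal subformulas (\ref{flat}), followed by $\ATL$ model-checking. This gives the $\Theta^p_3$ bound.

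For hardness we use the $\Sigma^p_2$-complete problem of evaluating $\exists\bar u\forall\bar v\,\delta$ with $\delta$ in disjunctive normal form \cite{Sto76}. Take the free model with one agent $i$, whose actions are the indices of the terms of $\delta$. For a literal $\ell$, let $X_\ell$ consist of the indices of the terms not containing the complement of $\ell$. Let $\Gamma$ be the set of variables, and consider
\[
\asplit{i}{\Gamma}\Bigl(\bigwedge_{u\in\bar u}(\atlD{u}\circ X_u\vee\atlD{u}\circ X_{\neg u})\wedge\bigwedge_{v\in\bar v}(\atlD{v}\circ X_v\wedge\atlD{v}\circ X_{\neg v})\Bigr).
\]
This holds iff, for some choice of literals for $\bar u$, the corresponding list is consistent. Consistency means precisely that every choice of literals for $\bar v$ satisfies some term. This proves $\Sigma^p_2$-hardness.

Finally, a machine with $O(\log n)$ oracle queries has polynomially many possible runs. Its acceptance is therefore a polynomial-time computable Boolean combination of sentences $\exists\bar u\forall\bar v\,\delta$. By repeating terms we give all of them the same free model. The same combination of their translations is flat, which proves $\Theta^p_3$-hardness.
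\end{proof}

\section{Model-checking beyond Coherent $\ATLA$}\label{beyond}

Let $\Omega$ be the formula
\[
\asplit{i}{j,k}\bsplit{j}{l,r}\ \atlD{\emptyset}\circ\bigwedge_{\kappa=1}^4(q_\kappa\Rightarrow F_\kappa),
\]
where $p_1,\ldots,p_4,q_1,\ldots,q_4$ are atomic propositions and
\begin{gather*}
F_1=(\atlD{l,k}\circ p_1\Rightarrow\atlD{l}\circ p_1),\qquad
F_2=\neg\atlD{l,r}\circ\neg p_1,\qquad
F_3=\neg\atlD{k}\circ\neg p_1,\\
F_4=\neg\bigl(\atlD{l,k}\circ p_1\wedge\atlD{r,k}\circ p_2\wedge\atlD{l,k}\circ p_3\wedge\atlD{r,k}\circ p_4\bigr).
\end{gather*}

\begin{theorem}\label{undec}
It is undecidable whether $\Omega$ holds at a given state of a given finite two-agent CGM. This remains so if refinements are required to have finite action sets.
\end{theorem}

\paragraph{Constraints on matrices}
The first operator of $\Omega$ chooses a surjection $g:J\times K\to A=\Act_i$. We view it as a matrix with rows $J$ and columns $K$. A \emph{constraint} consists of a type $\kappa\in\{1,2,3,4\}$ and sets $R_1,\ldots,R_4\subseteq A$, of which the first three types use only $R_1$. According to its type, it requires the following of a matrix $g$:
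\begin{enumerate}
\item Every row with an entry in $R_1$ has all its entries in $R_1$.
\item Every row has an entry in $R_1$.
\item Every column has an entry in $R_1$.
\item There are no columns $y_1,\ldots,y_4$, distinct or not, for which the sets $X_s=\{x:g(x,y_s)\in R_s\}$ make $X_1\cap X_2$, $X_2\cap X_3$, $X_3\cap X_4$ and $X_4\cap X_1$ all non-empty.
\end{enumerate}

\begin{lemma}\label{constr}
Suppose that, at a state $w$, the actions $x\in J$ of $j$ and $y\in K$ of $k$ lead to a $p_s$-state iff $g(x,y)\in R_s$, for $s=1,\ldots,4$, whatever the other agents do. Then $\bsplit{j}{l,r}F_\kappa$ holds at $w$ iff $g$ satisfies the constraint $(\kappa,R_1,\ldots,R_4)$. For finite $J$ this is also true if only finite refinements are allowed.
\end{lemma}
\begin{proof}
Given a surjection $h:\Act_l\times\Act_r\to J$, call the set of values which an action leaves possible its \emph{range}. Every range of $l$ meets every range of $r$.

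Conversely, let $\mathcal X$ and $\mathcal Y$ be families of subsets of $J$, both containing $J$, such that every member of $\mathcal X$ meets every member of $\mathcal Y$. Put $\Act_l=\mathcal X\times J\times\{0,1\}$ and $\Act_r=\mathcal Y\times J\times\{0,1\}$. At the actions $(X,x,b)$ and $(Y,x',b')$, let the candidate be $x$ if $b=b'$, and $x'$ otherwise. Let $h$ return the candidate if it lies in $X\cap Y$, and a fixed element of $X\cap Y$ otherwise. Either agent can obtain any element of the other's set by naming $J$, that element and a suitable bit. So $h$ is onto, and the ranges of $l$ and of $r$ are exactly the members of $\mathcal X$ and of $\mathcal Y$, respectively. The action sets are finite if $J$ is.

Types 2 and 3 are immediate from the surjectivity of $h$. Suppose that a constraint of type 1 holds and that $l,k$ enforce $p_1$. Then each row in the range of $l$'s action has an entry in $R_1$, so this action alone enforces $p_1$. If a row $x$ violates the constraint, take $\mathcal X=\{\{x\},J\}$ and $\mathcal Y=\{J\}$. Then $l,k$ can enforce $p_1$, but $l$ cannot, since all its ranges contain $x$.

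If $F_4$ fails in some refinement, the four witnessing actions of $k$ are columns for which $X_1,X_3$ contain ranges of $l$ and $X_2,X_4$ contain ranges of $r$. They violate the constraint. Conversely, a violation refutes $F_4$ in the refinement given by $\mathcal X=\{X_1,X_3,J\}$ and $\mathcal Y=\{X_2,X_4,J\}$.
\end{proof}

Given a finite $A$ and a non-empty set $\mathcal C$ of constraints, define a CGM for the agents $i,e$ with $\Act_i=A$ and $\Act_e=\mathcal C$. From the initial state $w_0$, the action $c=(\kappa,R_1,\ldots,R_4)$ of $e$ leads to a state $w_c$ labelled by $q_\kappa$ only. From $w_c$, the action $\alpha$ of $i$ leads to a sink labelled by $\{p_s:\alpha\in R_s\}$. The successors of $w_0$ are the $w_c$ in every refinement, and $\bsplit{j}{l,r}$ commutes with the conjunction over them. By Lemma~\ref{constr},
\begin{equation}\label{omega}
\Omega\mbox{ holds at }w_0\quad\mbox{iff}\quad\mbox{some surjective matrix over $A$ satisfies }\mathcal C.
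\end{equation}
If only finite refinements are allowed, (\ref{omega}) holds with finite matrices.

\paragraph{Encoding tilings}
A \emph{domino system} is a finite non-empty set $T$ with relations $C_1,C_2\subseteq T^2$. A \emph{tiling} of $\mathbb N^2$, or of a torus $\mathbb Z_n^2$, is a map $\tau$ into $T$ with $(\tau(y),\tau(y+e_d))\in C_d$ for all points $y$ and both unit vectors $e_1,e_2$. By the theorem of Gurevich and Koryakov \cite{GK72} (see also \cite{BGG97}), no decidable set contains all the systems which tile some torus and none of those which fail to tile $\mathbb N^2$. Adding a chessboard colour to the tiles preserves both properties, so we assume $C_1$ and $C_2$ to be irreflexive.

Let $A=T\times\{1,2\}\times\{\src,\tgt,\nil\}$. Columns will stand for grid points and rows for edges. We say that row $x$ \emph{leaves} column $y$ if the last component of $g(x,y)$ is $\src$, and \emph{enters} $y$ if it is $\tgt$. The set $\mathcal C$ consists of the following constraints.
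\begin{enumerate}
\item[(i)] Type 1 with $R_1=\{t\}\times\{d\}\times\{\src,\tgt,\nil\}$, for all $t,d$. So the entries of a row share one pair $(t,d)$, its \emph{sort}. We call $d$ its \emph{direction}.
\item[(ii)] Type 2 with $R_1=T\times\{1,2\}\times\{\tgt\}$, and type 3 with $R_1=T\times\{d\}\times\{\src\}$ for $d=1,2$. So every row enters some column, and every column is left by rows of both directions.
\item[(iii)] Type 4 with the sets $\{\alpha,\alpha'\},\{\alpha\},\{\alpha,\alpha'\},\{\alpha'\}$, whenever
\[
\begin{array}{llll}
&\alpha=(t,1,\src),&\alpha'=(t',2,\src),&t\ne t',\\
\mbox{or}&\alpha=(t,d,\tgt),&\alpha'=(t',3-d,\src),&(t,t')\notin C_d .
\end{array}
\]
The sorts of $\alpha$ and $\alpha'$ differ. Given (i), this constraint therefore says exactly that no column contains both $\alpha$ and $\alpha'$.
\item[(iv)] Type 4, for all tiles with $t'\ne t\ne t''$, with
\[
\begin{array}{ll}
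R_1=\{(t,1,\src),(t,2,\src)\},&R_2=\{(t,1,\tgt),(t',2,\src)\},\\
R_3=\{(t',2,\tgt),(t'',1,\src),(t'',1,\nil)\},\quad&R_4=\{(t,2,\tgt),(t'',1,\src)\}.
\end{array}
\]
Cyclically consecutive sets share exactly one sort. Given (i), this constraint therefore forbids exactly the following pattern: a $(t,1)$-row leaves $y_1$ and enters $y_2$; a $(t',2)$-row leaves $y_2$ and enters $y_3$; a $(t,2)$-row leaves $y_1$ and enters $y_4$; and a $(t'',1)$-row leaves $y_4$ but does not enter $y_3$.
\end{enumerate}

\begin{lemma}\label{tile}
If some tiling of a torus uses every tile, then a finite surjective matrix satisfies $\mathcal C$. If any matrix with non-empty $J$ and $K$ satisfies $\mathcal C$, then $\mathbb N^2$ can be tiled.
\end{lemma}
\begin{proof}
Let $\tau$ tile $K=\mathbb Z_n^2$ and use every tile. By irreflexivity, $n\ge2$. Put $J=K\times\{1,2\}$ and $g((y,d),y')=(\tau(y),d,\rho)$, where $\rho$ is $\src$ for $y'=y$, $\tgt$ for $y'=y+e_d$, and $\nil$ otherwise. This matrix is surjective, as $|K|\ge4$. It satisfies (i) and (ii) by construction, (iii) because $\tau$ is a tiling, and (iv) because $e_1+e_2=e_2+e_1$.

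Now let $g$ satisfy $\mathcal C$. By (ii) and the first kind of constraints in (iii), all the rows which leave a column $y$ carry the same tile $\tau(y)$. Write $y\to_dy'$ if a row of direction $d$ leaves $y$ and enters $y'$. By (ii), every column has successors in both directions. By the second kind of constraints in (iii), $y\to_dy'$ implies $(\tau(y),\tau(y'))\in C_d$, and in particular $\tau(y)\ne\tau(y')$. Hence (ii) and (iv) give
\[
y_1\to_1y_2\to_2y_3\ \mbox{ and }\ y_1\to_2y_4\quad\mbox{imply}\quad y_4\to_1y_3 .
\]
Choose a chain $y_{0,0}\to_1y_{1,0}\to_1\cdots$, and successively choose $y_{m,n+1}$ with $y_{m,n}\to_2y_{m,n+1}$. By induction on $n$, $y_{m,n}\to_1y_{m+1,n}$ for all $m$. So $(m,n)\mapsto\tau(y_{m,n})$ is a tiling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{undec}]
Given a domino system, construct the above CGM for its restriction to each non-empty $T'\subseteq T$, and accept iff $\Omega$ holds at $w_0$ in one of these models. By (\ref{omega}) and Lemma~\ref{tile}, a system which tiles a torus is accepted, with $T'$ the set of tiles used. A system which does not tile $\mathbb N^2$ is rejected. A model-checking algorithm for $\Omega$, with or without the finiteness requirement, would thus contradict the theorem of Gurevich and Koryakov.
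\end{proof}

\paragraph{Arbitrary prefixes}
A \emph{prefix} is a well-formed sequence of operators $\asplit{.}{.}$ and $\bsplit{.}{.}$. It is coherent iff every refinement of a sub-agent in it has the same kind of brackets as the operator which introduced that sub-agent.

\begin{corollary}\label{dich}
Let $Q$ be a fixed prefix whose operators each introduce at least two sub-agents. Model-checking the formulas $Q\varphi$ with refinement-free $\varphi$ on finite CGMs, which may have agents not mentioned in $Q$, is decidable iff $Q$ is coherent.
\end{corollary}
\begin{proof}
Theorem~\ref{main} covers coherent $Q$. Otherwise, let $O$ be the leftmost operator which refines a sub-agent $j$ with the wrong polarity. Dualizing $Q$ and negating $\varphi$ complements the answer, so we may assume that $O$ is $\bsplit{j}{\Delta}$. Let $O_1,\ldots,O_n$ be the operators which lead from a primary agent $i$ to $j$. By the choice of $O$ they are all existential.

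Partition the final descendants of $i$ into three non-empty coalitions. Let $D_l$ consist of the descendants of one chosen member of $\Delta$, let $D_r$ consist of those of the other members, and let $D_k$ be the rest. Obtain $\varphi$ by substituting $D_l,D_r,D_k$ for $l,r,k$ in the refinement-free part of $\Omega$. In the models of (\ref{omega}), choose the name $e$ outside $Q$, and add the other primary agents of $Q$ with one action each.

An operator other than $O_1,\ldots,O_n,O$ either concerns an added agent or refines an agent all of whose final descendants lie in one of $D_l,D_r,D_k$. In the latter case it only duplicates joint actions of that coalition. Such operators affect neither the truth of $\varphi$ nor the choices available at $O_1,\ldots,O_n,O$, and can be disregarded.

The choices at $O_1,\ldots,O_n$ compose to a surjection $g:J\times K\to\Act_i$, where $J=\Act_j$ and $K$ is the set of joint actions of the other descendants of $i$. Every surjection arises in this way: pass $\Act_i$ down unchanged until $O_n$, there give $J$ to $j$ and $K$ to one sibling of $j$, and give everybody else a single action. Likewise, the choices at $O$ yield exactly the surjections onto $J$ from a product of two sets. Thus $Q\varphi$ holds at $w_0$ iff $\Omega$ does, and the proof of Theorem~\ref{undec} applies.
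\end{proof}

Satisfiability was left for future work in \cite{Gue14}. The same encoding shows that even flatness does not make it decidable.

\begin{corollary}
Satisfiability of flat formulas in CGMs for two agents $j,k$ is undecidable.
\end{corollary}
\begin{proof}
Use the elements of $A$ as atomic propositions, and let $\eta$ say that exactly one of them holds. For $c=(\kappa,R_1,\ldots,R_4)\in\mathcal C$, let $F_c$ be $F_\kappa$ with $\bigvee R_s$ in place of $p_s$. By Lemma~\ref{constr}, $\atlD{\emptyset}\circ\eta\wedge\bsplit{j}{l,r}\bigwedge_{c\in\mathcal C}F_c$ is satisfiable iff some non-empty matrix satisfies $\mathcal C$. Conclude by Lemma~\ref{tile} as in the proof of Theorem~\ref{undec}.
\end{proof}

\section{Concluding Remarks}

\paragraph{Related Work}
The logic, and the idea of treating an agent's actions as the outcomes of a game between its sub-agents, are Guelev's \cite{Gue14}. His procedure for flat formulas goes through satisfiability in Coalition Logic and aims at decidability only. Ryan and Schobbens \cite{RS01} had earlier studied refinement between systems with different sets of agents, without an operator for it in the language.

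The representation of effectivity functions by games goes back to Moulin and Peleg \cite{MP82} and Pauly \cite{Pau02}; see \cite{GJT13} for a correction concerning infinite outcome sets, and \cite{CJA26} for recent representation theorems. Lemma~\ref{rep} and the modulo game belong to this line of work. What nested refinement needs in addition is one game which realizes all the extensions of an effectivity function by its refinements. Lemmas~\ref{amalg} and~\ref{lift} supply it. Closing a grid by forbidding a cycle with one missing edge is a familiar device in undecidability proofs, for instance for query answering \cite{Ros07}. Lemma~\ref{constr} shows that one universal split into two sub-agents suffices to forbid such cycles.

Refinement Modal Logic \cite{BDFHP14} also quantifies over models, but with the set of agents unchanged. The class $\AEXP$ arises for satisfiability in its one-agent case \cite{BDP15}. The recent logic of \cite{GGM26} extends $\ATL$ by operations which grant and revoke actions, a different kind of change from splitting an agent.

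\paragraph{Some Open Questions}
Corollary~\ref{dich} classifies prefixes when the rest of the formula is unrestricted. Incoherent prefixes may still be decidable under restrictions on the coalitions used. We have not determined the degree of unsolvability of full $\ATLA$, nor the exact complexity of coherent $\ATLA$ with a bounded number of alternations.

\begin{thebibliography}{BDFHP14}

\bibitem[AHK02]{AHK02}
R.~Alur, T.~A. Henzinger and O.~Kupferman.
Alternating-time temporal logic.
\emph{Journal of the ACM}, 49(5):672--713, 2002.

\bibitem[BDFHP14]{BDFHP14}
L.~Bozzelli, H.~van Ditmarsch, T.~French, J.~Hales and S.~Pinchinat.
Refinement modal logic.
\emph{Information and Computation}, 239, 2014. arXiv:1202.3538.

\bibitem[BDP15]{BDP15}
L.~Bozzelli, H.~van Ditmarsch and S.~Pinchinat.
The complexity of one-agent refinement modal logic.
\emph{Theoretical Computer Science}, 603, 2015.

\bibitem[BGG97]{BGG97}
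E.~B\"orger, E.~Gr\"adel and Y.~Gurevich.
\emph{The Classical Decision Problem}. Springer, 1997.

\bibitem[CJ\AA26]{CJA26}
Z.~Chen, F.~Ju and T.~\AA gotnes.
Representation theorems for actual and alpha powers over two-agent general concurrent game frames.
arXiv:2603.04160, 2026.

\bibitem[GGM26]{GGM26}
R.~Galimullin, H.~Grosinger and M.~Mittelmann.
I would if I could: Reasoning about dynamics of actions in multi-agent systems.
In \emph{KR}, 2026. arXiv:2604.26053.

\bibitem[GJT13]{GJT13}
V.~Goranko, W.~Jamroga and P.~Turrini.
Strategic games and truly playable effectivity functions.
\emph{Autonomous Agents and Multi-Agent Systems}, 26(2), 2013.

\bibitem[GK72]{GK72}
Yu.~Sh. Gurevich and I.~O. Koryakov.
A remark on R.~Berger's work on the domino problem.
\emph{Siberian Mathematical Journal}, 13(2):319--321, 1972.

\bibitem[Gue14]{Gue14}
D.~P. Guelev.
Refining and delegating strategic ability in ATL.
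In \emph{SR 2014}, EPTCS 146, pages 57--63, 2014. arXiv:1404.0840.

\bibitem[HKLV16]{HKLV16}
M.~Hannula, J.~Kontinen, M.~L\"uck and J.~Virtema.
On quantified propositional logics and the exponential time hierarchy.
In \emph{GandALF 2016}, EPTCS 226, pages 198--212, 2016. arXiv:1609.04097.

\bibitem[MP82]{MP82}
H.~Moulin and B.~Peleg.
Cores of effectivity functions and implementation theory.
\emph{Journal of Mathematical Economics}, 10(1):115--145, 1982.

\bibitem[Pau02]{Pau02}
M.~Pauly.
A modal logic for coalitional power in games.
\emph{Journal of Logic and Computation}, 12(1):149--166, 2002.

\bibitem[Ros07]{Ros07}
R.~Rosati.
The limits of querying ontologies.
In \emph{ICDT}, 2007.

\bibitem[RS01]{RS01}
M.~Ryan and P.-Y. Schobbens.
Agents and roles: Refinement in alternating-time temporal logic.
In \emph{ATAL 2001}, pages 100--114. Springer, 2002.

\bibitem[Sto76]{Sto76}
L.~J. Stockmeyer.
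The polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1):1--22, 1976.

\bibitem[Wag90]{Wag90}
K.~W. Wagner.
Bounded query classes.
\emph{SIAM Journal on Computing}, 19(5):833--846, 1990.

\end{thebibliography}

\end{document}
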